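# How Many Bins Does a Distributional Critic Need? Optimal Heads for KL-Regularized Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic that predicts the reward distribution of a reference policy can steer that policy to the KL-regularized optimum, with the regularization weight $\eta$ chosen after training. A network, however, outputs only finitely many numbers. We determine how many are needed to serve every $\eta\ge\eta_0$. To stay within KL divergence $\varepsilon$ of the optimal policy, histograms, two-hot encodings and moments all need $\Omega(1/\eta_0)$ outputs. Adding Gaussian noise to the reward before binning reduces this to $c_\varepsilon/\sqrt{\eta_0}+O_\varepsilon(\sqrt{\ln(1/\eta_0)})$. No continuous representation, linear or not, can use fewer than $c_\varepsilon/\sqrt{\eta_0}$, with the same explicit constant. When error is measured in regularized value, we find the optimal size as well, and Gumbel noise attains its leading constant. All bounds are independent of the horizon and the vocabulary size.

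## 1 Introduction

Value-based post-training leaves a language model $\pi^{\rm ref}$ frozen and reweights its tokens with a small critic. Zhou et al. [1] proposed $Q\sharp$, whose critic predicts the whole distribution $Z^\star$ of the reward under $\pi^{\rm ref}$. They point out that this target does not involve $\eta$, so one network can be reused at every regularization strength. For graded rewards they suggest representing it by a histogram.

Their guarantee assumes that the model class contains $Z^\star$ exactly, which a histogram of a graded reward generally does not. One number per token suffices if the reward is binary or if $\eta$ is fixed in advance. Otherwise, the freedom to choose $\eta$ later has a cost. We ask: **how many numbers must the critic output to serve every $\eta\ge\eta_0$, and which numbers should they be?**

The optimal policy is sensitive to reward differences of order $\eta_0$, which suggests $1/\eta_0$ bins. That is correct for a histogram of the reward. Yet a histogram of a deliberately *noisier* reward needs only about $1/\sqrt{\eta_0}$ bins, and nothing continuous does better. Our contributions are as follows.

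1. We compute the exact minimax decoding loss of every critic that predicts expected features of the reward (Section 3.1).
2. We show that the standard representations need at least order $1/\eta_0$ outputs (Section 3.2).
3. We prove that a Gaussian-noised histogram is optimal among all continuous representations, including the leading constant at every accuracy (Section 3.3).
4. For value loss $\varepsilon\ge\eta_0$, we show that the optimal size has order $\min\{\sqrt{L/\varepsilon},1/\varepsilon\}$, where $L=1+\ln(\varepsilon/\eta_0)$. A plain histogram is therefore order-optimal only when $\eta_0$ is exponentially small in $1/\varepsilon$ (Section 3.3).

Appendix A discusses related work and credits the tools we use.

## 2 Method

### 2.1 Preliminaries

Fix a prompt $x_1$. At step $h\le H$, the policy picks a token $y_h$ from a finite set, and the state becomes $x_{h+1}=x_hy_h$. The reward $R\in[0,1]$ is a function of the completed sequence. Write $P^\pi$ for the law of the sequence under $\pi$, and
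$$V^{\pi,\eta}=\mathbb E_\pi R-\eta\,\mathrm{KL}(P^\pi\|P^{\rm ref}).$$
Throughout, $\beta=1/\eta$ and $B=1/\eta_0$. The optimal law is $P^{\star,\eta}\propto P^{\rm ref}e^{\beta R}$, its value is $V^{\star,\eta}=\eta\ln\mathbb E_{\rm ref}e^{\beta R}$, and
$$V^{\star,\eta}-V^{\pi,\eta}=\eta\,\mathrm{KL}(P^\pi\|P^{\star,\eta}).\tag{1}$$

Let $Z^\star(x,y)$ be the law of $R$ when $\pi^{\rm ref}$ completes the prefix $xy$. For a positive function $g$ on $[0,1]$, define
$$\pi^g(y\mid x)\propto\pi^{\rm ref}(y\mid x)\,\mathbb E_{r\sim Z^\star(x,y)}\,g(r).\tag{2}$$
The normalizer is $G(x)=\mathbb E_{\rm ref}[g(R)\mid x]$. The token weights $G(xy)/G(x)$ telescope, so every prefix $x$ satisfies
$$P^{\pi^g}(x)=P^{\rm ref}(x)\,G(x)/G(x_1).\tag{3}$$
The choice $g(r)=e^{\beta r}$ is the $Q\sharp$ rule and yields $P^{\star,\eta}$.

**Heads.** A *head of size $n$* is a map $S$ from finitely supported laws on $[0,1]$ to $\mathbb R^{n-1}$. With this convention, an $n$-bin histogram has size $n$.

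- A head is *linear* if $S(P)=(\mathbb E_P\phi_j)_{j=1}^{n-1}$ for some functions $\phi_j$. We then write $\mathcal G_S=\mathrm{span}(1,\phi_1,\dots,\phi_{n-1})$. For positive $g\in\mathcal G_S$, rule (2) can be run from $S(Z^\star)$ alone.
- A head is *continuous* if $p\mapsto S(\sum_jp_j\delta_{r_j})$ is continuous on the simplex for every finite set of atoms $r_j$. Examples are linear heads, expectiles, CVaRs, soft values on a grid of temperatures, and neural embeddings of these.

Some restriction like continuity is needed, since otherwise one real number could encode the whole law.

**Decoders.** A *decoder* knows $\eta$ and $\pi^{\rm ref}$. At each visited prefix $x$, it sees $S(Z^\star(x,y))$ for all $y$ and commits to a token, using any randomized rule with memory. It has no other access to the reward. Define
$$D(S,\beta)=\inf_{\text{decoders}}\ \sup_{\text{instances}}\ \mathrm{KL}(P^\pi\|P^{\star,\eta}),$$
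where instances range over horizons, vocabularies, reference policies and rewards.

Let $N_{\rm KL}(\varepsilon,\eta_0)$ be the least size of a continuous head with $D(S,\beta)\le\varepsilon$ for all $0<\beta\le B$. Define $N_{\rm val}(\varepsilon,\eta_0)$ likewise with the requirement $D(S,\beta)\le\varepsilon\beta$. By (1), the latter means value loss at most $\varepsilon$.

### 2.2 Algorithm: Noisy Histograms

> **Algorithm 1 (Gaussian head).** Input: $B$, a spacing $a>0$, and an integer padding $k\ge1$.
>
> 1. Set $w=2a/\sqrt B$ and $J=\lceil\sqrt B/a\rceil$. Use the bins $I_j=[jw,(j+1)w)$ for $-k\le j<J+k$, and one overflow bin.
> 2. Give a rollout with reward $r$ the soft labels $\phi_j(r)=\Pr(r+\xi/\sqrt B\in I_j)$, where $\xi\sim\mathcal N(0,1)$.
> 3. Train the critic to predict $\mathbb E_{Z^\star(x,y)}\phi_j$.
> 4. Given any $\beta\le B$, decode by (2) with $g_\beta=\sum_{j=-k}^{J+k-1}e^{\beta jw}\phi_j$.

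Step 4 is the $Q\sharp$ rule for the noised and binned reward, with weight zero on the overflow bin. The bins cover about $[0,2]$, twice the reward range.

**Why noise helps.** Independent additive noise multiplies $\mathbb Ee^{\beta R}$ by a factor common to all tokens, so before binning it does not affect the policy. Exponential tilting merely shifts a Gaussian, here to mean $r+\beta/B\in[0,2]$. The bins therefore only need to resolve a bump of width $1/\sqrt B$.

**Relation to HL-Gauss.** Up to the choice of support, step 2 is the HL-Gauss labelling of Imani and White [5]. Our contribution is its optimality at the right noise level, spacing and support.

## 3 Theory

### 3.1 The Exact Loss of a Head

For $\ell\ge0$, let
$$\Lambda(\ell)=\max_{p\in[0,1]}\big[\ln(1-p+pe^\ell)-p\ell\big].$$
This function is continuous and strictly increasing. We have $\Lambda(\ell)\le\min\{\ell,\ell^2/8\}$, where the second bound is Hoeffding's lemma. Taking $p=1/\ell$ gives $\Lambda(\ell)\ge\ell-1-\ln\ell$ for $\ell\ge1$.

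Define the *ambiguity* of a head and the *distortion* of a positive function by
$$\ell_S(\beta)=\sup_{S(P)=S(P')}\ln\frac{\mathbb E_Pe^{\beta r}}{\mathbb E_{P'}e^{\beta r}},\qquad d_\beta(g)=\ln\frac{\sup_r g(r)e^{-\beta r}}{\inf_r g(r)e^{-\beta r}}.$$

**Theorem 1.** *Let $\beta>0$.*

*(a) On every instance, $\mathrm{KL}(P^{\pi^g}\|P^{\star,\eta})\le\Lambda(d_\beta(g))$.*

*(b) Every head satisfies $D(S,\beta)\ge\Lambda(\ell_S(\beta))$, already for $H=2$.*

*(c) If $S$ is linear, then $\ell_S(\beta)=\min\{d_\beta(g):g\in\mathcal G_S,\ g>0\}$. Consequently,*
$$D(S,\beta)=\Lambda(\ell_S(\beta)).$$

For a linear head, memory and nonlinear decoding are thus of no use in the worst case. The best decoder is $Q\sharp$ with the exponential replaced by its best relative approximation in $\mathcal G_S$.

### 3.2 Standard Heads Are Sub-optimal

**Proposition 2.** *The following heads of size $n\ge2$ have the stated ambiguity.*

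| Head | Ambiguity $\ell_S(\beta)$ |
|---|---|
| Histogram with $n$ interval bins | $\ge\beta/n$, with equality for equal bins |
| Two-hot encoding [3] on $n$ equally spaced atoms from $0$ to $1$ | $=\Lambda(\beta/(n-1))$ |
| First $n-1$ moments | $\ge\beta/2-(n-1)\ln6$ |
| Quantiles [4] at levels at most $1-1/(2n)$ | $\ge\beta-\ln(2n)$ |

*For fixed $\varepsilon$, each therefore needs $n=\Omega(B)$ to have $D(S,B)\le\varepsilon$.*

*Proof.* Some histogram bin has length at least $1/n$, and point masses inside it have the same head. For equal bins, a step function has distortion $\beta/n$.

For the two-hot head, $\mathcal G_S$ contains the piecewise linear interpolant of $e^{\beta r}$. Its distortion is $\Lambda(\beta/(n-1))$ by the definition of $\Lambda$. For equality, compare the point mass at the worst point with the law on its two neighbouring atoms that has the same mean.

For moments, Theorem 1(c) gives a polynomial of degree at most $n-1$ with $e^{\beta r}\le g(r)\le e^{\ell_S(\beta)+\beta r}$. Chebyshev's bound on polynomial growth gives $g(1)\le T_{n-1}(3)\max_{[0,1/2]}|g|$. Hence $e^\beta\le6^{n-1}e^{\ell_S(\beta)+\beta/2}$.

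For quantiles, compare $\delta_0$ with $(1-\frac1{2n})\delta_0+\frac1{2n}\delta_1$. ∎

The two-hot head with $n=2$ is the mean, which is the critic of controlled decoding [2]. The best possible decoder for that critic therefore has worst-case KL error exactly $\Lambda(\Lambda(1/\eta))$.

### 3.3 Performance Guarantees for Noisy Histograms

For $a>0$, put
$$\Sigma_e=\sum_{j\in\mathbb Z\text{ even}}e^{-a^2j^2/2},\qquad\Sigma_o=\sum_{j\in\mathbb Z\text{ odd}}e^{-a^2j^2/2},\qquad\lambda(a)=\ln\frac{\Sigma_e}{\Sigma_o}.$$
By Lemma 7, $\lambda$ increases from $0$ to $\infty$. Let $a_\varepsilon$ solve $\Lambda(\lambda(a_\varepsilon))=\varepsilon$, and set $c_\varepsilon=1/a_\varepsilon$. The same lemma gives $c_\varepsilon\sim\pi^{-1}\sqrt{\ln(1/\varepsilon)}$ as $\varepsilon\to0$.

We now state our main result.

**Theorem 3.** *Let $B=1/\eta_0>0$.*

*(a) Every continuous head of size $n$ has $\ell_S(\beta)\ge\lambda(\sqrt B/n)$ for some $\beta\in(0,B]$.*

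*(b) The Gaussian head has size $\lceil\sqrt B/a\rceil+2k+1$, and for all $\beta\in(0,B]$,*
$$e^{-d_\beta(g_\beta)}\ge e^{-\lambda(a)}-2e^{-2a^2k^2}.$$

*(c) For every $\varepsilon>0$ and $\eta_0\le1/4$,*
$$\frac{c_\varepsilon}{\sqrt{\eta_0}}\ \le\ N_{\rm KL}(\varepsilon,\eta_0)\ \le\ \frac{c_\varepsilon}{\sqrt{\eta_0}}+O_\varepsilon\Big(\sqrt{\ln(1/\eta_0)}\Big).$$

**A worked example.** Take $\eta_0=0.01$ and $\varepsilon=2\times10^{-4}$. With $a=1$ and $k=2$, Algorithm 1 has 15 bins. Its distortion is below $0.03$, so its KL error is below $\varepsilon$ for every $\eta\ge0.01$ and every horizon. No continuous head of size below 10 achieves this. A two-hot head needs more than 170 atoms, and a plain histogram needs 2,500 bins.

**Value loss.** By (1), a fixed value loss tolerates a larger KL error at small $\eta$, and this changes the best noise. The *Gumbel head* with spacing $s$ and scale $L$ uses the features
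$$\phi_j(r)=\exp(-e^{js-Lr})=\Pr\big(r+\zeta/L>js/L\big),\tag{4}$$
where $\zeta$ is the logarithm of a standard exponential variable. It is equivalent to a histogram of $R+\zeta/L$.

**Theorem 4.** *Let $0<\eta_0\le\varepsilon\le1/2$ and $L=1+\ln(\varepsilon/\eta_0)$.*

*(a) Up to universal constant factors, $N_{\rm val}(\varepsilon,\eta_0)\asymp\min\{\sqrt{L/\varepsilon},\,1/\varepsilon\}$.*

*(b) If $L\to\infty$ and $\varepsilon L\to0$, then*
$$N_{\rm val}(\varepsilon,\eta_0)\sim\sqrt{\frac{L}{2\varepsilon}}.$$
*This is attained by a Gumbel head together with $O(\varepsilon^{-1/2})$ further features.*

*(c) The least size of a continuous head with value loss at most $\varepsilon$ for all $\eta>0$ is exactly $\lceil1/\varepsilon\rceil$. The plain histogram attains it.*

**Estimation error.** The distant bins of a noisy histogram have tiny probabilities, so one might fear that these heads amplify estimation error. After rescaling the labels, the amplification is governed by the exponential envelope that already appears in [1], evaluated at the prompt.

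Rescale each nonnegative feature to have supremum $1$ on $[0,1]$, and let $p_j(x,y)=\mathbb E_{Z^\star(x,y)}\phi_j$. Estimates $\hat p_j\in(0,1)$ have excess binary cross-entropy
$$\mathcal E=\sum_{h=1}^H\sum_j\mathbb E_{\rm ref}\,\mathrm{KL}\big(\mathrm{Ber}(p_j(x_h,y_h))\,\|\,\mathrm{Ber}(\hat p_j(x_h,y_h))\big).$$

**Proposition 5.** *Let $g=\sum_jb_j\phi_j$ with $b_j\ge0$ and $d_\beta(g)\le\ell$. The policy $\hat\pi(y\mid x)\propto\pi^{\rm ref}(y\mid x)\sum_jb_j\hat p_j(x,y)$ satisfies*
$$\mathrm{TV}(P^{\hat\pi},P^{\pi^g})^2\le H\,e^{\ell}\,e^{(1-V^{\star,\eta})/\eta}\,\mathcal E.$$

The decoders in Theorems 3 and 4 have nonnegative coefficients. Since $\mathcal E$ does not depend on $\eta$, one supervised fit controls all of them.

## 4 Limitations & Conclusion

Our lower bounds concern decoders that commit to each token without lookahead or backtracking. They are worst-case over graded rewards, and the exact constants allow arbitrarily large vocabularies. We count real outputs rather than bits, and we report no experiments. Proposition 5 uses one rescaled label per feature, and does not cover a single softmax over unscaled bins.

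Within this setting, the cost of choosing $\eta$ after training is $c_\varepsilon/\sqrt{\eta_0}$ outputs to leading order. It is attained by adding noise to the reward and keeping the $Q\sharp$ decoding rule.

## A Related Works

**From the empirical side,** Gaussian label smoothing was introduced in [5], and has been used for critics in deep RL [7] and in LLM training [8]. Imani et al. [6] bound the bias of its predicted mean by half a bin width, and attribute its gains to easier optimization. Our results identify a different benefit. At equal size, a smoothed histogram determines exponential moments far more accurately than a hard one.

**From the theoretical side,** finite summaries of return distributions have mostly been studied through their additive error under Bellman updates [9, 10, 11]. For example, Marthe et al. [11] obtain error $O(1/n)$ from $n$ quantiles, with a constant that is exponentially large for exponential utilities. Decoding instead requires relative accuracy, uniformly over $\eta$.

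The closest mathematical work concerns softmax attention. Sui et al. [12] study the rank needed to approximate softmax matrices in row-wise $\ell_1$ error. Their lower bound uses a Gaussian grid coarse enough to make the matrix nearly diagonal. This already exhibits the square-root order for linear approximation, and we do not claim that exponent as new for matrices. What we add is the exact constant at every accuracy, its validity for nonlinear heads, the exact reduction to sequential decoding, and the value-loss law.

Our tools are classical.

- The Gaussian identity behind Algorithm 1 also underlies positive random features [13].
- Both constructions are trapezoidal rules [14]. The Gumbel one is the exponential-sum approximation of a power function [15].
- Theta-function bounds for Gaussian Toeplitz matrices appear in [16].
- The duality in Theorem 1(c) follows the pattern of optimal recovery [17], and $e^\Lambda$ is Specht's ratio.
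- Topological lower bounds for continuous encoders follow [18].

## B Proofs

### B.1 Proof of Theorem 1

**(a)** Let $\ell=d_\beta(g)<\infty$. By (3), $P^{\star,\eta}\propto P^{\pi^g}e^U$, where $U=\beta R-\ln g(R)+\text{const}$ takes values in $[0,\ell]$. With expectations under $\pi^g$, the divergence equals $\ln\mathbb Ee^U-\mathbb EU$. Write $\mathbb EU=p\ell$. Convexity gives $\mathbb Ee^U\le1-p+pe^\ell$, which proves the bound.

**(b)** Take $P,P'$ with $S(P)=S(P')$ and $\ell=\ln(\mathbb E_Pe^{\beta r}/\mathbb E_{P'}e^{\beta r})\ge0$. Under $\pi^{\rm ref}$, let the first token be uniform on $[M]$, and let the second be an independent pair $(r,r')\sim P\otimes P'$. For a set $I\subseteq[M]$ of size $pM$, let the reward be $r$ if $y_1\in I$ and $r'$ otherwise.

The decoder's first observation does not depend on $I$, so neither does the law $q$ of its first token. By data processing, its loss is at least
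$$\mathrm{KL}(q\|\pi_1^{\star,\eta})=\mathrm{KL}(q\|\mathrm{Unif})+\ln(1-p+pe^\ell)-\ell\,q(I).$$
Some $I$ of size $pM$ has $q(I)\le p$. Now take suprema over rational $p$ and over $P,P'$.

**(c)** Write $f(r)=e^{\beta r}$. Suppose $g\in\mathcal G_S$ satisfies $f\le g\le e^\ell f$. Then $S(P)=S(P')$ implies
$$\mathbb E_Pf\le\mathbb E_Pg=\mathbb E_{P'}g\le e^\ell\,\mathbb E_{P'}f.$$
Rescaling an arbitrary positive $g\in\mathcal G_S$ shows that $\ell_S(\beta)\le d_\beta(g)$.

Conversely, let $\kappa=e^{\ell_S(\beta)}\le e^\beta$. For a finite set $T\subset[0,1]$, let $K_T=\{g\in\mathcal G_S:f\le g\le\kappa f\text{ on }T\}$. If $K_T$ were empty, Farkas' lemma would give $u,v\ge0$ on $T$ such that
$$\sum_T(u-v)g=0\ \text{ for all }g\in\mathcal G_S,\qquad\sum_Tuf>\kappa\sum_Tvf.$$
Since $1\in\mathcal G_S$, the vectors $u$ and $v$ have the same positive mass. Normalizing them contradicts the definition of $\kappa$.

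So the closed sets $K_T$ have the finite intersection property. As $\mathcal G_S$ is finite-dimensional, evaluation on some finite $T_0$ is injective, and $K_{T_0}$ is compact. Hence some $g$ lies in every $K_T$, and it has $d_\beta(g)\le\ell_S(\beta)$. ∎

### B.2 Proof of Theorem 3

**(a)** By Lemma 6, there are laws $P,P'$ on $\{j/n:0\le j\le n\}$ with disjoint supports and $S(P)=S(P')$. Denote their weights by $p_j,p'_j$. Put $a=\sqrt B/n$, and for $0\le i,j\le n$ let
$$\beta_i=Bi/n,\qquad A_{ij}=e^{-a^2(i-j)^2/2},\qquad u_j=p_je^{a^2j^2/2},\qquad v_j=p'_je^{a^2j^2/2}.$$
Since $\beta_ij/n=a^2ij$, we have
$$\frac{\mathbb E_Pe^{\beta_ir}}{\mathbb E_{P'}e^{\beta_ir}}=\frac{(Au)_i}{(Av)_i}.$$

Disjointness gives $\|u-v\|_2=\|u+v\|_2$. By Lemma 7(i),
$$\|A(u-v)\|_2\ge\delta\,\|A(u+v)\|_2,\qquad\text{where }\delta=\frac{\Sigma_e-\Sigma_o}{\Sigma_e+\Sigma_o}.$$
Hence some $i$ satisfies $|(Au)_i-(Av)_i|\ge\delta\,((Au)_i+(Av)_i)$. For this $i$, the ratio above or its reciprocal is at least $(1+\delta)/(1-\delta)=\Sigma_e/\Sigma_o$. We have $i\ne0$, because the ratio equals $1$ at $\beta_0=0$.

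**(b)** Put $s=\sqrt B\,r$ and $t=\beta/\sqrt B$. Then $st=\beta r$ and $s+t\in[0,2aJ]$. Moreover,
$$\phi_j(r)=\frac1{\sqrt{2\pi}}\int_0^{2a}e^{-(2aj+z-s)^2/2}\,dz,\qquad e^{\beta jw}=e^{2ajt}.$$
Completing the square gives
$$g_\beta(r)e^{-\beta r}=\frac{e^{t^2/2}}{\sqrt{2\pi}}\int_0^{2a}e^{-zt}\sum_{j=-k}^{J+k-1}e^{-(2aj+z-s-t)^2/2}\,dz.$$

Only the inner sum depends on $r$. Extended to all $j\in\mathbb Z$, it lies in $[\Sigma_o,\Sigma_e]$ by Lemma 7(ii). On each side, the omitted points $2aj+z$ lie at distances at least $2ak,\,2a(k+1),\dots$ from $s+t$. They contribute at most
$$2\sum_{i\ge0}e^{-2a^2(k+i)^2}\le2e^{-2a^2k^2}\Sigma_e.$$
The inner sum therefore lies in $[\Sigma_o-2e^{-2a^2k^2}\Sigma_e,\ \Sigma_e]$ for all $r$ and $z$, which proves (b).

**(c)** Part (a) and Theorem 1(b) force $\sqrt B/n\le a_\varepsilon$, which is the lower bound.

For the upper bound, take $a=a_\varepsilon(1-B^{-1/2})$, which lies in $[a_\varepsilon/2,a_\varepsilon]$. Since $\lambda'>0$, the difference $e^{-\lambda(a)}-e^{-\lambda(a_\varepsilon)}$ is $\Omega_\varepsilon(B^{-1/2})$. By (b), some $k=O_\varepsilon(\sqrt{\ln B})$ gives $d_\beta(g_\beta)\le\lambda(a_\varepsilon)$ for all $\beta\le B$. Finally, $\sqrt B/a\le(\sqrt B+2)/a_\varepsilon$, and Theorem 1(a) applies. ∎

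### B.3 Proof of Theorem 4

**Upper bounds.** Since $\Lambda(\ell)\le\ell$, distortion at most $\varepsilon\beta$ suffices. In particular, the histogram with $\lceil1/\varepsilon\rceil$ equal bins serves every $\beta$. This gives the upper bound in (c), and in (a) when $8\varepsilon L>1$. Now assume $8\varepsilon L\le1$. We concatenate linear heads for three ranges of $\beta$.

*Range $\beta\le1$.* A histogram with $n=\lceil\varepsilon^{-1/2}\rceil$ equal bins has $D(S,\beta)\le\beta^2/(8n^2)\le\varepsilon\beta$.

*Range $1\le\beta\le1/\varepsilon$.* For $\tau\le1/4$, choose $a$ with $\lambda(a)=\tau/2$ and the least $k$ with $2e^{-2a^2k^2}\le\tau/4$. By Lemma 7(iii), both $a^{-2}$ and $k$ are $O(\ln(1/\tau))$. Since $e^{-\tau/2}-\tau/4\ge e^{-\tau}$, Theorem 3(b) gives distortion at most $\tau$ on any range $(0,B']$, with size
$$O\big(\sqrt{B'\ln(1/\tau)}+\ln(1/\tau)\big).$$
Apply this with $B'=4^{-i}/\varepsilon$ and $\tau=4^{-i-1}$, for each $i\ge0$ such that $B'>1$. On $[B'/4,B']$ we have $\tau\le\varepsilon\beta$. The sizes sum to $O(\varepsilon^{-1/2}+\ln^2(1/\varepsilon))=O(\varepsilon^{-1/2})$.

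*Range $1/\varepsilon\le\beta\le B$.* Fix $\gamma\in(0,1/2]$ and an integer $k$ with $1-5e^{-k}\ge e^{-\gamma}$. Put
$$s=\sqrt{8(1-\gamma)\varepsilon L}\le1,\qquad t_0=-\ln(\varepsilon L).$$
Use the features (4) with $js\in[t_0-ks,\ t_0+2L+ks]$. There are at most $2L/s+2k+1$ of them.

Given $\beta$, let $\nu=\beta/L$ and $g=\sum_je^{\nu js}\phi_j$. Write $F(u)=e^u-1-u$ and $t=Lr+\ln\nu$, so that $t\in[t_0,t_0+2L]$. Direct substitution gives
$$g(r)e^{-\beta r}=(\nu/e)^\nu\sum_je^{-\nu F(js-t)}.$$
Let $\Psi(t)$ be the last sum extended to all $j\in\mathbb Z$, and let $m=\nu s^2=8(1-\gamma)\varepsilon\beta\ge4$. By Lemma 8, $\max\Psi/\min\Psi\le e^{m/8}$. Since $\Psi(0)\ge1$, this also gives $\min\Psi\ge e^{-m/8}$.

For $s\le1$ we have $F(\pm s)\ge s^2/3$. By convexity, $F(u)\ge is^2/3$ whenever $|u|\ge is$ and $i\ge1$. The omitted terms therefore total at most
$$2\sum_{i\ge k}e^{-im/3}\le3e^{-km/3}\le5e^{-k}\min\Psi.$$
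Hence $d_\beta(g)\le m/8+\gamma\le\varepsilon\beta$, where we used $\varepsilon\beta\ge1$.

The three ranges together have size
$$\sqrt{\frac{L}{2(1-\gamma)\varepsilon}}+O(\varepsilon^{-1/2})+O_\gamma(1).$$
Taking $\gamma=1/2$ gives the upper bound in (a). Taking $\gamma$ arbitrarily small gives it in (b).

**Lower bounds.** Fix $\gamma\in(0,1/2]$. Since $\Lambda(\ell)/\ell\to1$, there is $z_\gamma\ge2$ such that
$$\Lambda\Big(\ln\frac{e^z-1}2\Big)>\frac z{1+\gamma}\qquad\text{for all }z\ge z_\gamma.$$
Suppose a continuous head of size $n$ has value loss at most $\varepsilon$ on $(0,B]$, and that $B>z_\gamma/\varepsilon$. Apply Lemma 9 with $\beta_-=z_\gamma/\varepsilon$ and $\beta_+=B$. If its parameter $\rho$ were at least $(1+\gamma)\varepsilon$, the resulting $\beta$ would have $\rho\beta\ge z_\gamma$. Theorem 1(b) would then give $D(S,\beta)>\rho\beta/(1+\gamma)\ge\varepsilon\beta$, a contradiction. Therefore
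$$\frac1n\tanh\frac{L-1-\ln z_\gamma}{2n}<(1+\gamma)\varepsilon.\tag{5}$$

For (c), let $B\to\infty$ in (5), and then let $\gamma\to0$.

For (a), take $\gamma=1/2$. If $L\ge2(1+\ln z_{1/2})$, the claim follows from (5) and $\tanh u\ge\min\{u,1\}/2$. Otherwise $L$ is bounded. In that case $D(S,\beta)\le1$ for all $\beta\le1/\varepsilon$, so Theorems 1(b) and 3(a) give $n\ge c_1\varepsilon^{-1/2}$.

For (b), part (a) shows that $L/n=O(\sqrt{\varepsilon L})\to0$. Thus (5) yields $n^2\ge(1-o(1))L/(2(1+\gamma)\varepsilon)$, and $\gamma$ is arbitrary. ∎

### B.4 Proof of Proposition 5

Scale $g$ so that $e^{\beta r}\le g(r)\le e^{\ell+\beta r}$. Then $b_j\le e^{\ell+\beta}$ and $G(x_1)\ge e^{\beta V^{\star,\eta}}$. Put $\hat G(xy)=\sum_jb_j\hat p_j(x,y)$.

At a prefix $x$, consider the vectors
$$u_y=\sqrt{\pi^g(y\mid x)},\qquad v_y=\sqrt{\pi^{\rm ref}(y\mid x)\,\hat G(xy)/G(x)}.$$
The cosine of their angle is the Bhattacharyya coefficient of the two token laws. Their total variation distance $\mathrm{TV}(x)$ is at most the sine of that angle, which is at most $\|u-v\|_2$ because $u$ is a unit vector. By the reverse triangle inequality,
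$$\mathrm{TV}(x)^2\le\frac{\mathbb E_{y\sim\pi^{\rm ref}}\big(\sqrt{\hat G(xy)}-\sqrt{G(xy)}\big)^2}{G(x)}\le\frac{e^{\ell+\beta}}{G(x)}\,\mathbb E_{y\sim\pi^{\rm ref}}\sum_j\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2.$$
Each square in the last sum is at most the corresponding Bernoulli KL divergence. Changing measure by (3) gives
$$\sum_h\mathbb E_{\pi^g}\mathrm{TV}(x_h)^2\le e^{\ell+\beta}\,\mathcal E/G(x_1).$$
A step-by-step coupling bounds $\mathrm{TV}(P^{\hat\pi},P^{\pi^g})$ by $\sum_h\mathbb E_{\pi^g}\mathrm{TV}(x_h)$. The claim follows by Cauchy–Schwarz. ∎

### B.5 Supporting Lemmas

**Lemma 6 (Topological Radon theorem [19]).** *For every continuous map from the simplex with $n+1$ vertices to $\mathbb R^{n-1}$, there are two points in disjoint faces with the same image.*

**Lemma 7.** *Let $a>0$.*

*(i) For every $n$, the eigenvalues of $A=(e^{-a^2(i-j)^2/2})_{i,j=0}^n$ lie in $[\Sigma_e-\Sigma_o,\ \Sigma_e+\Sigma_o]\subset(0,\infty)$.*

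*(ii) For every real $t$, we have $\Sigma_o\le\sum_{j\in\mathbb Z}e^{-(2aj-t)^2/2}\le\Sigma_e$.*

*(iii) The function $\lambda$ is a smooth bijection of $(0,\infty)$ with $\lambda'>0$, and $\lambda(a)\sim4e^{-\pi^2/(2a^2)}$ as $a\to0$.*

*Proof.* For $0<q<1$, Jacobi's triple product identity states that
$$\vartheta_q(\omega):=\sum_{j\in\mathbb Z}q^{j^2}e^{\mathrm ij\omega}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\omega+q^{4j-2}).$$
Thus $\vartheta_q$ is positive, largest at $0$ and smallest at $\pi$.

For (i), take $q=e^{-a^2/2}$. Then $\vartheta_q(0)=\Sigma_e+\Sigma_o$ and $\vartheta_q(\pi)=\Sigma_e-\Sigma_o$. The claim follows from Parseval's identity and
$$u^\top Au=\frac1{2\pi}\int_0^{2\pi}\vartheta_q(\omega)\Big|\sum_ju_je^{\mathrm ij\omega}\Big|^2d\omega.$$

For (ii), take $q=e^{-\pi^2/(2a^2)}$. By Poisson summation, the sum equals $\frac{\sqrt{2\pi}}{2a}\vartheta_q(\pi t/a)$. Its extreme values occur at $t=0$ and $t=a$, where it equals $\Sigma_e$ and $\Sigma_o$.

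With the same $q$, the product formula gives
$$\lambda(a)=\ln\frac{\vartheta_q(0)}{\vartheta_q(\pi)}=4\sum_{j\ge1}\operatorname{artanh}(q^{2j-1}),$$
which implies (iii). ∎

**Lemma 8.** *Let $\nu,s>0$, $F(u)=e^u-1-u$ and $\Psi(t)=\sum_{j\in\mathbb Z}e^{-\nu F(js-t)}$. Then $\ln(\max\Psi/\min\Psi)\le\nu\Lambda(s)\le\nu s^2/8$.*

*Proof.* The function $\Psi$ is continuous and $s$-periodic. Moreover,
$$\ln\Psi(t)+\nu t=\nu+\ln\sum_j\exp\big(\nu js-\nu e^{js}e^{-t}\big)$$
is a convex function of $e^{-t}$. Let $t_*$ minimize $\Psi$. For $t\in[t_*-s,t_*]$, write $e^{t_*-t}=1-p+pe^s$ with $p\in[0,1]$. Convexity and periodicity give
$$\ln\Psi(t)+\nu t\le\ln\Psi(t_*)+\nu(t_*-ps).$$
Hence $\ln(\Psi(t)/\Psi(t_*))\le\nu\,[\ln(1-p+pe^s)-ps]\le\nu\Lambda(s)$. ∎

**Lemma 9.** *Let $S$ be a continuous head of size $n$, let $0<\beta_-<\beta_+$, and put*
$$\rho=\frac1n\tanh\frac{\ln(\beta_+/\beta_-)}{2n}.$$
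*Then some $\beta\in[\beta_-,\beta_+]$ has $e^{\ell_S(\beta)}\ge(e^{\rho\beta}-1)/2$.*

*Proof.* For $0\le j\le n$, let $r_j=j/n$ and $\beta_j=\beta_-(\beta_+/\beta_-)^{j/n}$. With $\theta=n\rho$, we have $(1+\theta)\beta_j=(1-\theta)\beta_{j+1}$. Define $\psi_0=0$ and $\psi_{j+1}=\psi_j+(1+\theta)\beta_j/n$.

Fix $i$. When $j$ increases to $j+1$, the quantity $\beta_ir_j-\psi_j$ rises by at least $\rho\beta_i$ if $j<i$, and falls by at least $\rho\beta_i$ if $j\ge i$. Thus
$$\beta_ir_j-\psi_j\le\beta_ir_i-\psi_i-\rho\beta_i|i-j|.$$

By Lemma 6, there are laws $P,P'$ on $\{r_j\}$ with disjoint supports and equal heads. Denote their weights by $p_j,p'_j$, and choose $i$ to maximize $(p_i+p'_i)e^{\psi_i}$. After exchanging the laws if necessary, $p_i>0$ and $p'_i=0$. Then
$$\mathbb E_{P'}e^{\beta_ir}=\sum_{j\ne i}p'_je^{\psi_j}\,e^{\beta_ir_j-\psi_j}\le p_ie^{\beta_ir_i}\sum_{j\ne i}e^{-\rho\beta_i|i-j|}\le\frac{2\,\mathbb E_Pe^{\beta_ir}}{e^{\rho\beta_i}-1}.$$
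Taking $\beta=\beta_i$ completes the proof. ∎
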